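# The Latent Dimension of Higher Order Additive Encoders in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many models compress $n$ tokens in $\mathbb R^d$ to a latent vector in $\mathbb R^N$ by adding up functions of $k$ tokens at a time, and then decode this vector. For $k=1$, universal approximation requires $N$ to be of order $nd$. For $k=n$, one coordinate is enough. The trade-off between these extremes has been an open problem. We show that for $k<n$ the smallest universal latent dimension lies between $(n-k)d/2^{k+1}$ and $16nd/2^k+12n^2$. It is therefore $\Theta(nd/2^k)$, with absolute constants, whenever $k\le n/2$ and $d\ge n2^k$. Interactions of order $\log_2 d$ remove the dependence on $d$ altogether. The upper bound lets the summands depend on the positions of the tokens. The lower bound also holds for permutation invariant Janossy pooling, whose latent dimension is consequently $\Theta(nd)$ for every fixed $k$.

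## 1 Introduction

Given tokens $x_1,\dots,x_n\in[0,1]^d$, we wish to approximate a continuous function $f(x_1,\dots,x_n)$ by a model $\rho(\Phi(x))$. The encoder $\Phi$ takes values in $\mathbb R^N$, and we call $N$ the latent dimension. The simplest encoder is the first order sum $\Phi(x)=\sum_i\phi_i(x_i)$. With a shared summand this is Deep Sets [17]. Such encoders are cheap to evaluate, but they are universal only when $N$ is comparable to the input dimension $nd$ [15, 16].

One remedy is to let tokens interact before they are pooled. An encoder of *order $k$* has the form

$$\Phi(x)=\sum_{S\subset[n],\ |S|\le k}\phi_S(x_S).\tag{1}$$

When all $k$-tuples share one summand, this is $k$-ary Janossy pooling [12]. At $k=n$ the encoder can compute $f$ itself. Wagstaff et al. [16] asked what latent dimension Janossy pooling needs for $1<k<n$. Syed et al. [15] studied the question both for Janossy pooling and for position dependent summands as in (1).

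This paper makes **two points**. First, a fixed order of interaction saves at most a constant factor. Second, for high dimensional tokens the factor saved by (1) is exponential in the order. Our results are as follows.

1. We prove that universality requires $N\ge (n-k)d/(2^{k+1}-2)$, with or without permutation invariance.
2. We construct universal encoders of the form (1) with $N\le 16nd/2^k+12n^2$.
3. We deduce that the latent dimension of (1) is $\Theta(nd/2^k)$ for $k\le n/2$ and $d\ge n2^k$, and that the latent dimension of Janossy pooling is $\Theta(nd)$ for fixed $k$.

We note the scope at the outset. The construction is aimed at high dimensional tokens, since the $n^2$ term dominates when $d$ is small. It also uses the positions of the tokens. We do not prove an exponential saving for permutation invariant encoders.

### Related Work

For scalar tokens, Wagstaff et al. [16] show that Deep Sets needs exactly $n$ latent coordinates. For general $d$, injective sums with $2nd+1$ coordinates exist [1], and this upper bound carries over to every $k$. The closest work is that of Syed et al. [15]. They reduce Janossy pooling to the position dependent class, which they call indexed, and prove lower bounds for both. Their bounds have the right order for $k=1$ and are the first nontrivial ones for $k\ge2$.

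Our lower bound uses a Borsuk–Ulam theorem for products of spheres that is standard in the study of mass partitions [5, 11, 14]. We apply it to polynomial multiplication, the classical example of a nonsingular multilinear map [9]. Our upper bound uses covers with boundaries in general position, as in the superposition theorems of Kolmogorov [10] and Ostrand [13]. Their inner maps are injective, so they cannot have fewer than $nd$ coordinates. Savings exponential in the number of players are also known in number-on-the-forehead communication [2, 3, 7]. Those results count bits, and a single real coordinate can carry arbitrarily many bits, so they do not apply here.

## 2 Preliminaries

Write $I=[0,1]^d$ and $X=I^n$. Norms and diameters refer to the sup norm unless stated otherwise, and $(u)_+=\max(u,0)$. A map has *order $k$* if it has the form (1) with continuous $\phi_S$.

Let $N_{\rm add}(n,d,k)$ be the least $N$ for which the models $\rho\circ\Phi$ are uniformly dense in $C(X)$. Here $\Phi:X\to\mathbb R^N$ has order $k$ and $\rho$ is continuous. Both may depend on the target and the accuracy.

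Define $N_{\rm sym}(n,d,k)$ in the same way for permutation invariant targets and the Janossy encoders $\sum\phi(x_{i_1},\dots,x_{i_k})$, summed over tuples of distinct indices. The identity map gives $N_{\rm add}\le nd$, and [1] gives $N_{\rm sym}\le 2nd+1$.

**Separation:** We say that $\Phi$ *separates* $(x,y)$ if $\Phi(x)\ne\Phi(y)$. For a target $f$ and $\epsilon>0$, define the compact set

$$\mathcal P=\{(x,y)\in X\times X:\ |f(x)-f(y)|\ge\epsilon\}.$$

**Lemma 1.** *If a continuous $\Phi$ separates every pair in $\mathcal P$, then $\|f-\rho\circ\Phi\|_\infty\le\epsilon$ for some continuous $\rho$.*

*Proof.* By compactness there is $M\ge0$ with $M\|\Phi(x)-\Phi(y)\|\ge2\|f\|_\infty$ on $\mathcal P$. The function $\rho(v)=\min_{y\in X}\{f(y)+M\|v-\Phi(y)\|\}$ is Lipschitz and satisfies $f(x)-\epsilon\le\rho(\Phi(x))\le f(x)$. ∎

## 3 Encoders of Order $k$

### 3.1 Interpolation on Short Lists

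Both bounds reflect one combinatorial fact. A function of order $k$ has zero alternating sum over a $(k+1)$-dimensional cube, but it satisfies no linear relation on fewer than $2^{k+1}$ points. The second statement is the product version of the bound of Frankl and Pach for null designs [6].

**Lemma 2.** *Let $\mathcal L\subset A_1\times\dots\times A_m$ have fewer than $2^{r+1}$ elements. Then every real function on $\mathcal L$ is a sum of functions of at most $r$ coordinates.*

*Proof.* By linear duality, it suffices to prove the following claim. If a nonzero, finitely supported $w$ has zero marginals on every set of at most $r$ coordinates, then its support has at least $2^{r+1}$ points.

For $r=0$, $w$ sums to zero, so its support has at least two points. For $r\ge1$, choose two points of the support and a coordinate in which they differ. Fixing this coordinate to either value gives a nonzero function with zero marginals on every set of at most $r-1$ coordinates. By induction, each of these two disjoint slices has at least $2^r$ points. ∎

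Suppose that one token confines the others, approximately, to a list of about $2^k$ possibilities. Then Lemma 2 lets a single function of order $k$ approximate $f$. Our encoder arranges for this to hold at both points of every pair in $\mathcal P$ that its other coordinates fail to separate.

### 3.2 Theoretical Analysis

We begin with the lower bound. Below the stated dimension, there is a target on which no model improves upon the zero function.

**Theorem 3.** *Let $1\le k<n$ and $1\le N<(n-k)d/(2^{k+1}-2)$. There is a continuous, permutation invariant $f:X\to[-1,1]$ such that $\|f-\rho\circ\Phi\|_\infty\ge1$ for every $\Phi:X\to\mathbb R^N$ of order $k$ and every $\rho$.*

The proof is in Appendix A. Our main theorem shows that the factor $2^{-k}$ is attained.

**Theorem 4.** *For all $d\ge1$ and $1\le k<n$,*

$$N_{\rm add}(n,d,k)\le \frac{16\,nd}{2^k}+12n^2 .$$

The proof, in Appendix B, has two phases. The first uses $O(n^2)$ coordinates to reduce to the case where one token, the *leader*, confines the others to a finite but long list.

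The second phase prunes this list. We attach small cubes in the leader's domain to the candidates on the list. A candidate escapes separation only if the leader lies on the boundaries of its cubes. A point of $\mathbb R^d$ lies on at most $d$ boundaries in general position. Hence demanding about $d/2^k$ boundaries per candidate leaves about $2^k$ candidates. Pruning takes $n-1$ stages, and we show that they can share both the budget of $d$ boundaries and the latent coordinates.

**Corollary 5.** *If $k\le n/2$ and $d\ge n2^k$, then*

$$\frac14\cdot\frac{nd}{2^k}\ \le\ N_{\rm add}(n,d,k)\ \le\ 28\cdot\frac{nd}{2^k}.$$

*For all $d\ge1$ and $k<n$,*

$$\frac{nd}{(k+1)2^{k+1}}\ \le\ N_{\rm sym}(n,d,k)\ \le\ 2nd+1 .$$

*Proof.* For the first statement, use $n-k\ge n/2$ and $n^2\le nd/2^k$ in Theorems 3 and 4. For the second, Janossy encoders have order $k$ and $n-k\ge n/(k+1)$. ∎

For $\log_2d\le k<n$, Theorem 4 gives $N_{\rm add}=O(n^2)$ regardless of $d$.

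### 3.3 Practical Considerations

**Positions:** If each token is tagged with its index, one shared summand can read the tags and apply the appropriate $\phi_S$. Theorem 4 therefore applies to Janossy pooling with positional encodings.

**Networks:** Separating a compact set of pairs is stable under small uniform perturbations. The summands and the decoder can thus be replaced by members of any uniformly dense class, such as neural networks, with the same $N$.

**Precision:** Our encoder adds terms of very different scales. We make no claim about the size or conditioning of these networks.

## 4 Conclusion

For high dimensional tokens and $k\le n/2$, we determined the latent dimension of order $k$ additive encoders up to an absolute constant. The lower bound also settles the growth in $n$ and $d$ for Janossy pooling of every fixed order.

Three questions remain. We do not know the correct additive term when $d<n2^k$. For $k>n/2$, our leading terms differ by a factor of order $n/(n-k)$. Finally, our construction gives each possible leader its own latent coordinates, which a permutation invariant encoder cannot do. It is open whether $N_{\rm sym}$ also decays like $2^{-k}$.

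# Appendix

## A Proof of Theorem 3: The Lower Bound

Let $m_j=2^{j-1}N$ for $j=1,\dots,k$, and let $m_0=\sum_{j\ge1}m_j=(2^k-1)N$. We need the following standard lemma [5, 11], whose proof is included at the end of this section. A sign vector $e\in\{\pm1\}^k$ acts on $u=(u_1,\dots,u_k)$ by $eu=(e_1u_1,\dots,e_ku_k)$.

**Lemma 6.** *For every continuous $F:S^{m_1}\times\dots\times S^{m_k}\to\mathbb R^N$, there is a point $u$ such that $F(eu)$ does not depend on $e$.*

By the hypothesis on $N$,

$$\sum_{j=0}^k\big(\lfloor m_j/d\rfloor+1\big)\le k+1+\lfloor 2m_0/d\rfloor\le n .$$

We can therefore choose disjoint groups of tokens $G_0,\dots,G_k$ such that $G_j$ has at least $m_j+1$ real coordinates.

Fix $n$ disjoint closed cubes of a common radius $\eta>0$ inside $I$, one for each token. For Euclidean unit vectors $u_j\in S^{m_j}$, define $x(u_0,\dots,u_k)\in X$ as follows. Place each token at the centre of its cube, and add $\eta u_j$ to the first $m_j+1$ coordinates of $G_j$.

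Identify $u_j$ with the coefficient vector of a nonzero polynomial of degree at most $m_j$. The product $u_1\cdots u_k$ is nonzero and has degree at most $m_0$. Let $p(u)\in S^{m_0}$ be its normalised coefficient vector. Then $p$ is continuous and $p(eu)=e_1\cdots e_k\,p(u)$.

Let $A_\pm$ consist of the points $x(\pm p(u),u)$ and all their token permutations. These sets are compact. They are disjoint because $p(u)\ne-p(u)$ and the tokens lie in disjoint cubes. Define

$$f(x)=\frac{\operatorname{dist}(x,A_-)-\operatorname{dist}(x,A_+)}{\operatorname{dist}(x,A_-)+\operatorname{dist}(x,A_+)} .$$

This function is continuous and permutation invariant, and it equals $\pm1$ on $A_\pm$.

Now let $\Phi$ have order $k$, and put $F(u)=\Phi(x(p(u),u))-\Phi(x(-p(u),u))$. For every $u$,

$$\sum_{e\in\{\pm1\}^k}F(eu)=\sum_{e_0,\dots,e_k\in\{\pm1\}}e_0e_1\cdots e_k\;\Phi\big(x(e_0p(u),e_1u_1,\dots,e_ku_k)\big)=0 .$$

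The last step holds because each summand $\phi_S$ misses one of the $k+1$ groups, and so does not depend on the corresponding sign.

At the point given by Lemma 6, all terms on the left are equal, so $F(u)=0$. Thus $\rho\circ\Phi$ takes the same value at a point of $A_+$ and a point of $A_-$. Its error is at least $1$ at one of them. ∎

### Proof of Lemma 6

For nonempty $T\subset[k]$, let $\chi_T(e)=\prod_{j\in T}e_j$ and $F_T(u)=\sum_e\chi_T(e)F(eu)$. It suffices to find a common zero of the $F_T$.

Since $F_T(eu)=\chi_T(e)F_T(u)$, these maps form a section of the bundle $\bigoplus_T\xi_T^{\oplus N}$ over $\prod_j\mathbb{RP}^{m_j}$. Here $\xi_T$ is the tensor product of the tautological line bundles of the factors in $T$. The mod 2 cohomology ring of the base is $\mathbb F_2[\alpha_1,\dots,\alpha_k]/(\alpha_1^{m_1+1},\dots,\alpha_k^{m_k+1})$. The top Stiefel–Whitney class of the bundle is

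$$\prod_{T\ne\emptyset}\Big(\sum_{j\in T}\alpha_j\Big)^N .$$

Exactly $2^{j-1}$ sets $T$ have largest element $j$. In the lexicographic order with $\alpha_k>\dots>\alpha_1$, the leading monomial is therefore $\prod_j\alpha_j^{m_j}$, with coefficient $1$. This monomial is nonzero in the cohomology ring. So the class is nonzero, and every section vanishes somewhere [8]. ∎

## B Proof of Theorem 4: The Upper Bound

### B.1 Set up

For $k\le2$ the bound exceeds $nd$, so assume $k\ge3$. Fix $f$ and $\epsilon$. Choose $\delta_0>0$ such that $\|x-y\|<\delta_0$ implies $|f(x)-f(y)|<\epsilon/2$. Put $C_*=(2nd)^n$ and fix $0<\delta<\delta_0/C_*$.

**Leaders:** Let $Z\subset X$ be compact and $i\in J\subset[n]$. We call $i$ a *$C$-leader for $J$ on $Z$* if every point of $I$ has a neighbourhood $U$ in $I$ with the following property. For each $l\in J$, the set $\{x_l: x\in Z,\ x_i\in U\}$ is covered by $C$ compact sets of diameter at most $\delta$.

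For $l=i$ this condition holds whenever $U$ is small. If we take a finite union of sets $Z$ with the same leader, the constants add.

**Labels:** Given such $U$ and $l$, merge covering sets that intersect until they are pairwise disjoint. This leaves at most $C$ compact sets, each of diameter at most $C\delta$. By Tietze's theorem there is a continuous $\lambda:I\to\mathbb R$ taking distinct constant values in $\{0,\dots,C-1\}$ on them. We call $\lambda$ a *label for token $l$ over $U$*. If $C\le C_*$, then for $x,y\in Z$ with $x_i,y_i\in U$,

$$\lambda(x_l)\in\{0,\dots,C-1\},\qquad \lambda(x_l)=\lambda(y_l)\ \Rightarrow\ \|x_l-y_l\|<\delta_0. \tag{2}$$

**General position:** A finite family of axis-parallel open cubes in $\mathbb R^d$ is in *general position* if, in each coordinate, all endpoints of their sides are distinct. Arbitrarily small enlargements achieve this. A point then lies on the boundaries of at most $d$ of the cubes.

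We prove the following two lemmas in Sections B.2 and B.3.

**Lemma 7.** *There are a map $\Phi^{(0)}$ of order $3$ with at most $6n^2$ coordinates, and compact sets $Z^{(1)},\dots,Z^{(n)}$, with the following properties. Token $i$ is a $C_*$-leader for $[n]$ on $Z^{(i)}$. Every pair with $\|x-y\|\ge\delta_0$ is separated by $\Phi^{(0)}$ or lies in some $Z^{(i)}\times Z^{(i)}$.*

**Lemma 8.** *Suppose some token is a $C_*$-leader for $[n]$ on $Z$. Then a map of order $k$ with at most $16d/2^k+6n$ coordinates separates every pair in $\mathcal P\cap(Z\times Z)$.*

Concatenate $\Phi^{(0)}$ with the maps that Lemma 8 gives for $Z^{(1)},\dots,Z^{(n)}$. The result separates every pair in $\mathcal P$ and has at most $16nd/2^k+12n^2$ coordinates. Theorem 4 now follows from Lemma 1.

### B.2 Finding a Leader (Proof of Lemma 7)

The following lemma adds one token at a time. Its proof is in Section B.4.

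**Lemma 9.** *Let $i$ be a $C$-leader for $J$ on $Z$, with $C\le C_*$, and let $l\notin J$. There are a map $X\to\mathbb R^3$ of order $3$ and compact sets $Z',Z''\subset Z$ such that:*

- *$i$ is a $dC$-leader for $J\cup\{l\}$ on $Z'$, and $l$ is a $dC$-leader for $J\cup\{l\}$ on $Z''$;*
- *if $x,y\in Z$ satisfy $\|x_J-y_J\|\ge\delta_0$ and are not separated, then both lie in $Z'$ or both lie in $Z''$.*

We prove a statement for every nonempty $J\subset[n]$ by induction on $m=|J|$. There are a map of order $3$ with at most $6m(m-1)$ coordinates, and compact sets $Z_{J,i}$ for $i\in J$, such that:

- $i$ is a $(2nd)^m$-leader for $J$ on $Z_{J,i}$;
- every unseparated pair with $\|x_J-y_J\|\ge\delta_0$ lies in some $Z_{J,i}\times Z_{J,i}$.

For $m=1$, take $Z_{J,i}=X$ and no coordinates.

For $m\ge2$, split $J$ into sets $J_1,J_2$ of sizes $m_1=\lfloor m/2\rfloor$ and $m_2=\lceil m/2\rceil$. Start with the map and sets for $J_1$, and add the tokens of $J_2$ one at a time. To add $l$, apply Lemma 9 to the set of each current leader. That leader keeps $Z'$, and $l$ receives the union of the sets $Z''$.

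Each addition costs at most $3(m-1)$ coordinates and multiplies the leader constant by at most $nd$. Throughout, an unseparated pair with $\|x_{J_1}-y_{J_1}\|\ge\delta_0$ has both of its points in the set of one leader.

Do the same with $J_1$ and $J_2$ exchanged. Let $Z_{J,i}$ be the union of the two sets obtained for $i$. Its constant is at most

$$(2nd)^{m_1}(nd)^{m_2}+(2nd)^{m_2}(nd)^{m_1}\le(2nd)^m .$$

The number of coordinates is at most

$$6m_1(m_1-1)+6m_2(m_2-1)+3m(m-1)\le6m(m-1).$$

A pair that is $\delta_0$-far on $J$ is $\delta_0$-far on $J_1$ or on $J_2$, so the induction is complete. Taking $J=[n]$ proves Lemma 7. ∎

### B.3 Pruning the List (Proof of Lemma 8)

Write $x=(t,z_1,\dots,z_{n-1})$, where $t$ is the leader. Put $L=2^{k-2}\ge2$.

**Patterns.** By the Lebesgue number lemma there is $R\in(0,\delta]$ such that, for every $c\in I$, each $z_l$ has a label $\lambda_{c,l}$ over $\{t\in I:\|t-c\|\le R\}$. Let $h=R/(2n)$. Choose a finite $\Gamma\subset I$ such that every point of $I$ is within $h/2$ of $\Gamma$. For $c\in\Gamma$ and $s\in I$, define the arrays

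$$P_{j,c}(x)=\big(\lambda_{c',l}(z_l):\ l\le j,\ c'\in\Gamma,\ \|c'-c\|\le2(n-j)h\big),\qquad 1\le j\le n-1,$$

$$Q_{j,s}(x)=\big(\lambda_{c',l}(z_l):\ l\le j,\ c'\in\Gamma,\ \|c'-s\|\le(2(n-j)-1)h\big),\qquad 0\le j\le n-1 .$$

The array $Q_{0,s}$ is empty. For $x\in Z$, the entries of $P_{j,c}(x)$ lie in $\{0,\dots,C_*-1\}$ when $\|t-c\|\le h$. The same holds for $Q_{j,s}(x)$ when $\|t-s\|\le h$. By the triangle inequality, if $\|s-c\|\le h$, then

$$P_{j,c}(x)\text{ determines }Q_{j,s}(x),\qquad (Q_{j-1,s}(x),z_j)\text{ determines }P_{j,c}(x).\tag{3}$$

**Pieces.** A *piece* is a tuple $a=(j,\sigma,c,\pi)$. Here $1\le j\le n-1$, $\sigma\in\{0,\dots,d\}$, $c\in\Gamma$, and $\pi$ is an array of the shape of $P_{j,c}$ with entries in $\{0,\dots,C_*-1\}$. We call $j$ its *stage* and $(j,\sigma)$ its *system*. Order the pieces of each system arbitrarily.

Give each piece an open cube with centre $c$ and radius $h_a\in(h/2,h)$. Choose the radii so that the cubes of all pieces of all stages are in general position. Take $\tau>0$ smaller than every $h-h_a$, and smaller than half of every gap between two endpoints in the same coordinate. Let $\theta_a(t)$ be $(h_a-\|t-c\|)/\tau$, clipped to $[-1,1]$. Note that $\theta_a(t)=-1$ when $\|t-c\|\ge h$.

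If $|\theta_a(t)|<1$, then some coordinate of $t$ is within $\tau$ of an endpoint of the cube of $a$. Each coordinate is this close to at most one endpoint. Hence the continuous functions

$$\mu_j(t)=\sum_{a\text{ of stage }j}\big(1-|\theta_a(t)|\big)\qquad\text{satisfy}\qquad\sum_{j=1}^{n-1}\mu_j(t)\le d. \tag{4}$$

**Gates.** Define $\gamma_{j,\sigma}(t)=(\mu_j(t)+1-\sigma L)_+$. The system $(j,\sigma)$ is *open* at $t$ if $\gamma_{j,\sigma}(t)>0$. The number of open systems of stage $j$ is $o_j(t)=\lceil(\mu_j(t)+1)/L\rceil$. It satisfies

$$\mu_j(t)/L<o_j(t)\le\mu_j(t)/L+3/2. \tag{5}$$

**Features.** For $a=(j,\sigma,c,\pi)$, let $e_a(x)$ be the product of $(1-|v|)_+$ over the entries $v$ of $P_{j,c}(x)-\pi$. Put

$$\vartheta_a(x)=e_a(x)\,(1+\theta_a(t))-1 .$$

This is a continuous function on $X$. On $Z$ it equals $\theta_a(t)$ if $P_{j,c}(x)=\pi$, and $-1$ otherwise. Now define

$$b_a(x)=\gamma_{j,\sigma}(t)\,(\vartheta_a(x))_+\prod_{a'<a}(-\vartheta_{a'}(x))_+,\qquad \nu_c(x)=\sum_{l=1}^{n-1}C_*^{\,l-1}\lambda_{c,l}(z_l),$$

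where the product is over the earlier pieces of the same system. Finally, let

$$\Psi_j=(b_a,\ b_a\nu_c)_{a\text{ of stage }j},\qquad Z_0=Z,\qquad Z_j=\{x\in Z:\Psi_j(x)=0\}.$$

We need two technical lemmas, which are proved in Section B.4. Let $q=\lfloor2d/L+3(n-1)\rfloor$.

**Lemma 10.**

*(a) At every $x$, the vector $(\Psi_1(x),\dots,\Psi_{n-1}(x))$ has at most $q$ nonzero entries.*

*(b) If $(x,y)\in\mathcal P\cap(Z\times Z)$ and $\Psi_j(x)=\Psi_j(y)$, then $x,y\in Z_j$.*

*(c) For $0\le j\le n-1$ and $s\in I$, the set $\mathcal L_{j,s}=\{Q_{j,s}(x):x\in Z_j,\ t=s\}$ has fewer than $L$ elements.*

**Lemma 11.** *For $1\le j\le n-1$, there is a map $\widetilde\Psi_j$ of order $k$ that equals $\Psi_j$ on a neighbourhood of $Z_{j-1}$ in $Z$. There is also a real function $g$ of order $k$ with $|g-f|<\epsilon/2$ on $Z_{n-1}$.*

**Sharing the coordinates.** We compress the stages with a Vandermonde matrix, as in sparse recovery [4]. The map $\widetilde\Psi_j$ need not be sparse away from $Z_{j-1}$, so we give later stages smaller scales.

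Let $V=(V_1,\dots,V_{n-1})$ be a Vandermonde matrix with distinct nodes and $2q$ rows, where $V_j$ has one column for each entry of $\Psi_j$. No nonzero vector with at most $2q$ nonzero entries lies in its kernel. For a map $F$, write $\Delta F(x,y)=F(x)-F(y)$. Define

$$\mathcal P_j=\{(x,y)\in\mathcal P\cap(Z\times Z):\ \Delta\Psi_i(x,y)=0\text{ for all }i\le j\}.$$

We claim that there are $\eta_1,\dots,\eta_{n-1}>0$ such that each $\Phi_j=\sum_{i\le j}\eta_iV_i\widetilde\Psi_i$ satisfies

$$\{(x,y)\in\mathcal P_0:\ \Delta\Phi_j(x,y)=0\}=\mathcal P_j. \tag{6}$$

This is trivial for $j=0$. Assume it for $j-1$. By Lemma 10(b), both points of any pair in $\mathcal P_{j-1}$ lie in $Z_0\cap\dots\cap Z_{j-1}$. By Lemma 11, $\mathcal P_{j-1}$ therefore has an open neighbourhood $O$ in $\mathcal P_0$ on which $\Delta\widetilde\Psi_i=\Delta\Psi_i$ for all $i\le j$. On $O$,

$$\Delta\Phi_j=V\,(\eta_1\Delta\Psi_1,\dots,\eta_j\Delta\Psi_j,0,\dots,0).$$

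By Lemma 10(a), the vector on the right has at most $2q$ nonzero entries. So for any $\eta_j>0$, the zero set of $\Delta\Phi_j$ in $O$ is exactly $\mathcal P_j$.

On the compact set $\mathcal P_0\setminus O$, $\|\Delta\Phi_{j-1}\|$ is bounded away from zero and $V_j\Delta\widetilde\Psi_j$ is bounded. For small enough $\eta_j$, $\Delta\Phi_j$ has no zero there. This proves (6).

Thus $\Phi_{n-1}$ separates every pair in $\mathcal P_0\setminus\mathcal P_{n-1}$. A pair in $\mathcal P_{n-1}$ has both points in $Z_{n-1}$, so

$$|g(x)-g(y)|>|f(x)-f(y)|-\epsilon\ge0 .$$

Hence $(\Phi_{n-1},g)$ separates all of $\mathcal P_0$. It has order $k$, and its number of coordinates is

$$2q+1\le4d/L+6n=16d/2^k+6n .\qquad∎$$

### B.4 Proofs of Technical Lemmas

#### Proof of Lemma 9

Cover $I\times I$ by finitely many products $B_a\times B'_a$, $a=1,2,\dots$, of open cubes of diameter at most $\delta$. Choose them so that each $\overline{B_a}\cap I$ lies in one of the neighbourhoods in the definition of a leader, and so that both $(B_a)$ and $(B'_a)$ are in general position. For $m\in J$, let $\lambda_{a,m}$ be a label for token $m$ over $\overline{B_a}\cap I$. Put

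$$W=\bigcup_a\partial B_a\times\overline{B'_a},\qquad W'=\bigcup_a\overline{B_a}\times\partial B'_a .$$

Let $w$ and $w'$ be the distances from $(x_i,x_l)$ to $W$ and $W'$. Where $ww'>0$, the first index $a=a(x_i,x_l)$ with $(x_i,x_l)\in B_a\times B'_a$ is locally constant. Consider the three functions

$$w,\qquad w',\qquad ww'\Big(aC^n+\sum_{m\in J}C^{m-1}\lambda_{a,m}(x_m)\Big).$$

Each summand of the last function involves only $x_i$, $x_l$ and at most one $x_m$. It is continuous, being $ww'$ times a bounded function that is continuous where $ww'>0$. So this map has order $3$.

Let $Z'=Z\cap\{w=0\}$ and $Z''=Z\cap\{w'=0\}$. Suppose the map agrees at $x,y\in Z$. If $ww'>0$, the integers in brackets agree. Then $x$ and $y$ have the same index $a$ and the same labels, and (2) gives $\|x_J-y_J\|<\delta_0$. Otherwise both points lie in $Z'$ or both lie in $Z''$.

It remains to check the leaders. Every point of $I$ has a neighbourhood that meets at most $d$ of the sets $\partial B_a$. For $x\in Z'$ with $x_i$ in this neighbourhood, $x_l$ lies in one of the corresponding sets $\overline{B'_a}$. The tokens of $J$ are covered as before. So $i$ is a $dC$-leader on $Z'$.

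Similarly, for $x\in Z''$ with $x_l$ near a given point, $x_i$ lies in one of at most $d$ sets $\overline{B_a}$. Over each of these, every token of $J$ is covered by $C$ compact sets of diameter at most $\delta$. So $l$ is a $dC$-leader on $Z''$. ∎

#### Proof of Lemma 10

(a) If $b_a(x)>0$, then $\vartheta_a(x)>0$, so all later features of the same system vanish. Thus each open system contributes at most two nonzero entries, and the other systems contribute none. By (4) and (5), the total is at most $2\sum_jo_j(t)\le2d/L+3(n-1)$.

(b) Suppose $\Psi_j(x)=\Psi_j(y)\ne0$. Then $b_a(x)=b_a(y)>0$ for some $a=(j,\sigma,c,\pi)$, and hence $\nu_c(x)=\nu_c(y)$. Both leaders are within $h$ of $c$, so they are within $2h<\delta_0$ of each other. The labels $\lambda_{c,l}$ are the digits of $\nu_c$ in base $C_*$, so they agree at $x$ and $y$. By (2), $\|x-y\|<\delta_0$, which contradicts $(x,y)\in\mathcal P$.

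(c) For $j=0$ the set has at most one element. Let $j\ge1$, and take $x\in Z_j$ with $t=s$.

Consider a system of stage $j$ that is open at $s$. It contains a piece with $\vartheta_a(x)>0$, obtained by taking $c$ within $h/2$ of $s$ and $\pi=P_{j,c}(x)$. Now let $a$ be the first piece of the system with $\vartheta_a(x)\ge0$. Since $b_a(x)=0$, we must have $\vartheta_a(x)=0$. This means that $\theta_a(s)=0$ and that $P_{j,c}(x)=\pi$ for this piece. By (3), the piece determines $Q_{j,s}(x)$.

Each element of $\mathcal L_{j,s}$ therefore accounts for at least $o_j(s)$ pieces of stage $j$ with $\theta_a(s)=0$. Distinct elements account for disjoint sets of pieces. There are at most $\mu_j(s)$ such pieces, so (5) gives $|\mathcal L_{j,s}|\le\mu_j(s)/o_j(s)<L$. ∎

#### Proof of Lemma 11

*Local interpolation.* Fix $1\le j\le n$ and $s\in I$. Write $Q=Q_{j-1,s}$ and $\mathcal L=\mathcal L_{j-1,s}$. Regard $Q$ as having one coordinate for each token $z_1,\dots,z_{j-1}$, namely that token's vector of labels.

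Since $|\mathcal L|<2^{k-2}$, Lemma 2 applies with $r=k-3$. Extend its summands from finite sets to continuous functions of the label vectors. For each $\omega\in\mathcal L$, this gives a function $p_\omega$ of order $k-3$ on $X$ such that

$$p_\omega(x)=\mathbb 1\{Q(x)=\omega\}\qquad\text{whenever }Q(x)\in\mathcal L .$$

Also choose $x^\omega\in Z_{j-1}$ with leader $s$ and $Q(x^\omega)=\omega$.

On $\{x\in Z:\|t-s\|\le h\}$, the array $Q$ is continuous and integer valued, hence locally constant. So $\{x\in Z_{j-1}:\|t-s\|\le h,\ Q(x)\notin\mathcal L\}$ is compact, and it has no point with $t=s$. We can thus choose a relatively open $U_s\ni s$, lying within distance $h$ of $s$, such that

$$O_s=\{x\in Z:\ t\in U_s,\ Q(x)\in\mathcal L\}$$

is open in $Z$ and contains every point of $Z_{j-1}$ with $t\in U_s$.

*The maps $\widetilde\Psi_j$.* Let $j\le n-1$. Shrink $U_s$ so that $\theta_a=-1$ on $U_s$ for every piece with $\|c-s\|>h$. By (3), for $t\in U_s$, each feature $b_a$ of stage $j$ depends on $z_1,\dots,z_{j-1}$ only through $Q(x)$.

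Let $b_a^\omega(t,z_j)$ be $b_a$ with these tokens frozen at their values in $x^\omega$. Define

$$G_s=\sum_{\omega\in\mathcal L}p_\omega\cdot\big(b_a^\omega,\ b_a^\omega\nu_c\big)_{a\text{ of stage }j}.$$

Then $G_s=\Psi_j$ on $O_s$. After expansion, each term of $G_s$ involves only $t$, $z_j$, at most one token from $\nu_c$, and at most $k-3$ tokens from $p_\omega$.

Take a finite partition of unity $(\chi_s)$ on $I$ with $\operatorname{supp}\chi_s\subset U_s$, and set $\widetilde\Psi_j=\sum_s\chi_s(t)G_s$. This map has order $k$, since $t$ was already counted.

Let $x\in Z_{j-1}$. For each $s$ in the partition, either $t\notin\operatorname{supp}\chi_s$ or $x\in O_s$. Both conditions are open in $Z$. Hence $\widetilde\Psi_j=\Psi_j$ on a neighbourhood of $x$ in $Z$.

*The function $g$.* Take $j=n$ in the local interpolation, and put $G_s=\sum_{\omega\in\mathcal L}f(x^\omega)\,p_\omega$.

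Let $x\in Z_{n-1}$ have $t\in U_s$, and let $\omega=Q(x)\in\mathcal L$. Then $G_s(x)=f(x^\omega)$. There is $c\in\Gamma$ with $\|c-s\|\le h$, and $Q$ contains the labels $\lambda_{c,l}$ of all $n-1$ tokens. Together with $\|t-s\|\le h$, (2) gives $\|x-x^\omega\|<\delta_0$. So $|G_s(x)-f(x)|<\epsilon/2$.

With a partition of unity as above, $g=\sum_s\chi_s(t)G_s$ has order $k$ and satisfies $|g-f|<\epsilon/2$ on $Z_{n-1}$. ∎
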